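# Likelihood Bounds for Hamiltonian Score Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamiltonian score matching (HSM) fits a force field by driving the conditional mean velocity of its trajectories to zero. We study how strongly this loss controls the likelihood when the force comes from a smooth energy and the data have finite KL divergence from the model. For strongly log-concave models with condition number $\kappa$, the loss with time weight $dt/t$ bounds the KL divergence up to a factor $\exp(O(\sqrt{\log\kappa}))$, in every dimension. We construct convex energies showing that this order is optimal. Friction removes the factor. For every energy whose Hessian is bounded below, a damped version of the loss, integrated over all times, is equivalent to the KL divergence up to a universal constant. No isoperimetric assumption is needed. In regular parametric models, and with a sufficiently rich velocity predictor, the resulting local estimator attains the Cramér–Rao bound up to a universal constant.

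## 1 Introduction

Score matching fits an unnormalized density without computing its partition function [1]. Its weakness is that it measures the wrong distance. The score matching loss controls the KL divergence only through an isoperimetric constant of the model, and its minimizer can be far less efficient than maximum likelihood [2]. Diffusion models avoid this problem, because score errors integrated over noise levels add up to a KL divergence [3, 4]. This requires the scores of the *noised* model, which an energy function does not provide.

Holderrieth, Xu and Jaakkola [5] proposed a loss with a time parameter that needs only the original force field. They start Hamiltonian trajectories of the model at data points and measure how well velocity can be predicted from location. They prove that this *Hamiltonian score discrepancy* (HSD) vanishes only at the true score, and that it reduces to the score matching loss for infinitesimal trajectories. This leaves open what longer trajectories achieve. **Does a small HSD imply a small KL divergence?**

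Recent work on kinetic equations controls the KL divergence by the *entire* conditional law of the velocity [6–8]. A velocity predictor sees only the mean of that law. We show that this restriction has a cost, determine its order, and show how to remove it. Our contributions are:

1. **Likelihood bound:** For smooth strongly log-concave models, the HSD bounds the KL divergence up to a dimension-free factor $Ce^{1.5\sqrt{\log\kappa}}$ (Section 4.1).
2. **Optimality:** A factor $e^{c\sqrt{\log\kappa}}$ is necessary in high dimension (Section 4.2).
3. **Damped HSM:** With a suitable friction, the HSD over all times is equivalent to the KL divergence up to a universal constant. This requires only a lower Hessian bound and covers multimodal models (Section 5).
4. **Statistical efficiency:** For regular parametric models and rich predictors, we bound the asymptotic covariance of both estimators by multiples of the Cramér–Rao bound (Section 6).

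## 2 Background

### 2.1 Hamiltonian Dynamics

Let $\pi$ be the data distribution on $\mathbb R^d$. Let $\mu\propto e^{-U}$ be the model, with force field $-\nabla U$ and Boltzmann–Gibbs distribution $\mu_{BG}=\mu\otimes\mathcal N(0,\mathbf I)$.

**Standing assumptions.** The energy $U$ is smooth, and its derivatives of each order $\ge2$ are bounded. Both $\pi$ and $\mu$ have finite second moments, and $\mathrm{KL}(\pi\|\mu)<\infty$. These assumptions are qualitative and do not enter any constant. The letters $c,C$ denote positive universal constants.

We start from $(x_0,v_0)\sim\pi\otimes\mathcal N(0,\mathbf I)$ and follow
$$dx_t=v_t\,dt,\qquad dv_t=-\nabla U(x_t)\,dt-\gamma(t)v_t\,dt+\sqrt{2\gamma(t)}\,dB_t. \tag{1}$$
The friction $\gamma$ is either zero, which gives the Hamiltonian ODE, or the schedule of Section 5. In both cases $\mu_{BG}$ is invariant. We write $\Pi_t$ for the law of $(x_t,v_t)$ and $\pi_t$ for the law of $x_t$.

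### 2.2 Hamiltonian Score Matching

The optimal velocity predictor is $V(x,t)=\mathbb E[v_t\mid x_t=x]$. The HSD at time $t$ is
$$\mathbb D(t)=\mathbb E\|V(x_t,t)\|^2=\max_{\psi}\ \mathbb E\big[2\psi(x_t)\cdot v_t-\|\psi(x_t)\|^2\big]. \tag{2}$$
HSM minimizes $\int\mathbb D(t)\,\lambda(dt)$ over the force field, for a time weight $\lambda$. For $\gamma=0$ and regular data, [5, Proposition 2] gives
$$\mathbb D(t)=t^2\,\mathbb E_\pi\|\nabla\log(\pi/\mu)\|^2+o(t^2).$$

Free flight suggests which weight to use. If the force is zero, then $V=-t\nabla\log\pi_t$, and de Bruijn's identity says that the entropy of $\pi_t$ grows at rate $\mathbb D(t)/t$. For $\gamma=0$ we therefore define
$$\mathbb H_0(T)=\int_0^T\mathbb D(t)\,\frac{dt}{t}.$$
The integral converges at $0$ whenever the expansion above holds.

## 3 Entropy Along Hamiltonian Trajectories

Write $K(\nu)=\mathrm{KL}(\nu\|\mu)$ and
$$K_t=K(\pi_t),\qquad E_t=\mathrm{KL}(\Pi_t\|\mu_{BG}),\qquad R_t=E_t-K_t .$$
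Thus $K_0=\mathrm{KL}(\pi\|\mu)$, and $R_t$ is the average divergence of the conditional velocity law from $\mathcal N(0,\mathbf I)$. We use two known tools.

**Lemma 1.** *For $0\le s<t$,*
$$\mathbb D(t)\le 2R_t,\qquad E_s-E_t\ge2\int_s^t\gamma R,\qquad W_2(\pi_s,\pi_t)\le\int_s^t\sqrt{\mathbb D}.$$
*Moreover $K_t,E_t\to K_0$ as $t\to0$. If $\gamma=0$, then $E_t=K_0$ for all $t$.*

**Lemma 2 (kinetic evolution variational inequality; Li and Lu [8]).** *Let $\nabla^2U\succeq-M\mathbf I$. Let $\nu$ have a finite second moment and $K(\nu)<\infty$. Then $\Phi(t)=\frac12W_2^2(\pi_t,\nu)$ satisfies, in distributions on $(0,\infty)$,*
$$\Phi''+\gamma\Phi'\le 3R_t-E_t+K(\nu)+M\Phi .$$

Since our friction will be singular at $t=0$, Appendix A includes proofs of both lemmas. By Lemma 1, $\Phi$ is locally Lipschitz and
$$|\Phi'(t)|\le W_2(\pi_t,\nu)\sqrt{\mathbb D(t)}\quad\text{for a.e. }t. \tag{3}$$

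**Comparing the flow with its own future.** The obstacle in Lemma 2 is the term $3R_t$, which a velocity predictor cannot measure. We apply the lemma with $\nu=\pi_s$ for a later time $s$. This bounds the entropy lost at one time scale by the entropy stored in the velocities at an earlier scale, plus terms that the HSD controls.

## 4 Likelihood Bounds for the Hamiltonian Score Discrepancy

In this section $\gamma=0$.

### 4.1 Bounding the KL Divergence

**Theorem 1.** *Let $m\mathbf I\preceq\nabla^2U\preceq L\mathbf I$ with $m>0$, and let $\kappa=L/m$. Then*
$$\mathrm{KL}(\pi\|\mu)\le C\,e^{1.5\sqrt{\log\kappa}}\ \mathbb H_0\big(m^{-1/2}\big).$$

The factor is smaller than every power of $\kappa$, and the data need not be smooth or log-concave. The proof is in Appendix C. Lemma 2 lets us multiply the time scale by $\lambda$ while tripling the accumulated entropy and adding $\lambda\mathbb H_0$. Balancing these two costs gives the exponent.

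This recursion cannot cross the infinitely many scales below $L^{-1/2}$. Those are handled by the following estimate, proved in Appendix B by comparing noisy observations of the flow with free flight.

**Proposition 1.** *If $0\preceq\nabla^2U\preceq L\mathbf I$, then $K_0-K_t\le8e^{14Lt^2}\,\mathbb H_0(\sqrt2\,t)$ for all $t>0$.*

### 4.2 Optimality

One might expect a better argument to give a constant in Theorem 1. This is impossible.

**Theorem 2.** *For every sufficiently large $\kappa$ there are a dimension $d$, an energy with $m\mathbf I\preceq\nabla^2U\preceq L\mathbf I$ and $L/m=\kappa$, and data $\pi\ne\mu$, such that*
$$\mathbb D(t)\le e^{-c\sqrt{\log\kappa}}\,\min(1,Lt^2)\,\mathrm{KL}(\pi\|\mu)\qquad\text{for all }0\le t\le\kappa^c/\sqrt m .$$

Integration against $dt/t$ costs only a factor $O(\log\kappa)$. Hence **the optimal dimension-free factor in Theorem 1 is $\exp(\Theta(\sqrt{\log\kappa}))$.**

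Another time weight does not help. For $\mu=\mathcal N(0,\omega^{-2})$ and a translate $\pi$, one has $\mathbb D(t)=2\sin^2(\omega t)\,\mathrm{KL}(\pi\|\mu)$. The average of $\sin^2(\omega t)$ over $\omega\in[\sqrt L/2,\sqrt L]$ is at least $c\min(1,Lt^2)$. Now take any weight $\lambda$ on $[0,\kappa^c/\sqrt m]$ with $0<\int\min(1,Lt^2)\,d\lambda<\infty$. The ratio $\int\mathbb D\,d\lambda/\mathrm{KL}$ then varies by a factor of at least $ce^{c\sqrt{\log\kappa}}$ over models with the given $m$ and $L$.

The construction, in Appendix F, is a chain of gas cylinders closed by increasingly slow pistons. Under $\pi$, each piston is displaced to where it would rest if its gas were hot. Heat from the earlier cylinders arrives before the piston can respond, and it then holds the piston in place. The piston later follows the temperature slowly, so it never acquires much mean velocity. Each new cylinder multiplies the KL divergence by a constant larger than one, and $n$ cylinders fit into condition number $e^{O(n^2)}$.

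## 5 Damped Hamiltonian Score Matching

The example stores information as heat, which suggests coupling the velocities to a heat bath. Let $\nabla^2U\succeq-M\mathbf I$ with $M\ge0$, fix $a\ge5$, and set
$$\gamma(t)=a\max\{1/t,\sqrt M\},\qquad \mathbb H_a(T)=\int_0^T\gamma(t)\,\mathbb D(t)\,dt .$$
The predictor and its objective (2) are unchanged, and the simulation still uses only $\nabla U$.

**Theorem 3.** *Let $\nabla^2U\succeq-M\mathbf I$, $a\ge5$ and $C_a=1+C/\sqrt a$.*

1. ***Equivalence with the KL divergence:***
$$\mathbb H_a(\infty)\le\mathrm{KL}(\pi\|\mu)\le C_a\,\mathbb H_a(\infty).$$
2. ***Finite trajectories:*** *For every $T>0$,*
$$\mathbb H_a(T)\le\mathrm{KL}(\pi\|\mu)-\mathrm{KL}(\Pi_T\|\mu_{BG})\le C_a\,\mathbb H_a(C_aT).$$
3. ***Strongly log-concave models:*** *If $\nabla^2U\succeq m\mathbf I$ with $m>0$ and we take $M=0$, then*
$$\mathrm{KL}(\pi\|\mu)\le2C_a\,\mathbb H_a\big(C_a\sqrt{8a/m}\big).$$

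The proof is in Appendix D. Friction makes $\int\gamma R$ at most half of the dissipated entropy, so the term $3R_t$ can be absorbed after summing over all time scales.

The constant depends on neither the dimension, nor the model, nor the data. Part 2 identifies the finite-time loss with a contrastive divergence [9], up to constants. Part 3 uses trajectories of length $O(m^{-1/2})$ for fixed $a$.

## 6 Statistical Efficiency

Let $U_\theta(x)$ be smooth in $(\theta,x)$, with $\theta\in\mathbb R^p$. We call the model *regular* at $\theta^*$ if its Fisher information $\mathcal I$ at $\theta^*$ is invertible and the following hold uniformly near $\theta^*$:

- the $x$-derivatives of each order $\ge2$ are bounded;
- all derivatives grow at most polynomially in $x$;
- $U_\theta$ grows at least linearly in $\|x\|$.

Draw $n$ independent points from $\mu_{\theta^*}$ and run $k$ trajectories from each, using the same random numbers for all $\theta$. Let $\lambda(dt)$ be $dt/t$ in the undamped case and $\gamma\,dt$ in the damped case. Fix linearly independent fields $\psi_1,\psi_2,\ldots\in C_c^\infty(\mathbb R^d\times(0,T);\mathbb R^d)$ with dense span in $L^2(\mu_{\theta^*}\otimes\lambda)$. The estimator $\hat\theta$ minimizes
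$$\max_{\psi\in\mathrm{span}(\psi_1,\dots,\psi_r)}\ \frac1{nk}\sum_{\text{trajectories}}\int_0^T\big[2\psi(x_t^\theta,t)\cdot v_t^\theta-\|\psi(x_t^\theta,t)\|^2\big]\lambda(dt)$$
over a sufficiently small fixed neighborhood of $\theta^*$.

**Theorem 4.** *In a regular model, for all large $r$, the vector $\sqrt n(\hat\theta-\theta^*)$ converges in law to some $\mathcal N(0,\Sigma)$.*

1. ***Damped HSM:*** *Let $\nabla^2U_{\theta^*}\succeq-M\mathbf I$, $a\ge5$ and $T=\infty$. For every $\epsilon>0$, all large $r$ and all $k\ge1$,*
$$\Sigma\preceq(1+\epsilon)(1+3/k)\,C_a\,\mathcal I^{-1}.$$
*Under the assumptions of Theorem 3(3), taking $T=C_a\sqrt{8a/m}$ costs a further factor $2$.*

2. ***Undamped HSM:*** *Let $m\mathbf I\preceq\nabla^2U_{\theta^*}\preceq L\mathbf I$ and $T=m^{-1/2}$. For all large $r$, and $k$ large depending on $r$,*
$$\Sigma\preceq Ce^{2\sqrt{\log\kappa}}\,\mathcal I^{-1}.$$

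The proof is in Appendix G. For comparison, ordinary score matching already loses a factor of order $\kappa$ in the Gaussian family $\mathcal N(\theta b,H^{-1})$. Its variance divided by the Cramér–Rao bound is $(b^THb)(b^TH^3b)/(b^TH^2b)^2$, whose maximum over $b$ is $(1+\kappa)^2/(4\kappa)$.

## 7 Related Work

**Score matching and likelihood.** The Gaussian-noise identity behind likelihood training of diffusion models appears in [3, 4]. Koehler, Heckett and Risteski [2] bound the efficiency of score matching through isoperimetric and smoothness constants, and [10] extends this to preconditioned diffusions. Other estimators that avoid the partition function can be efficient or nearly so under suitable conditions, including Stein density-ratio estimators [11] and contrastive divergence [12]. Theorem 4 establishes such a guarantee for velocity prediction.

**Entropy methods for kinetic equations.** Lu [6] introduced the transport argument behind Lemma 2. Mitra et al. [7] proved a version for the Hamiltonian ODE with $\nu=\mu$, and Li and Lu [8] treated general $\nu$. These results control spatial entropy through the conditional velocity entropy or the velocity Fisher information, both of which dominate $\mathbb D/2$. Theorems 1 and 3 use $\mathbb D$ alone, and Theorem 2 shows that without friction this replacement cannot be made at constant cost. The schedule $a/t$ comes from the Nesterov ODE [13]. The associated $O(t^{-2})$ entropy decay, which we rederive as one step of Theorem 3, was obtained by Borkowski and Nüsken [14].

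**Entropy production.** The lower bound on entropy production by the local mean velocity is known in stochastic thermodynamics [15]. It is the easy, left-hand inequality of Theorem 3(2). The gap has been studied by expansion at large friction [16]. The right-hand inequality is a nonasymptotic converse for our friction schedule.

## 8 Conclusion

Velocity prediction along Hamiltonian trajectories controls the likelihood. For strongly log-concave models the optimal dimension-free factor is $\exp(\Theta(\sqrt{\log\kappa}))$. With friction, the factor is universal for all energies with a lower Hessian bound.

Several limitations remain. We treat conservative forces and exact dynamics, and we do not analyze the min-max optimization. For multimodal models, the horizon needed to capture most of the KL divergence can be as long as the mixing time. Theorem 4 is asymptotic and does not bound the size of the predictor class. Without friction, we bound the HSD from above by the KL divergence only to second order around the model (Lemma 3).

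---

## A Proof of Lemmas 1 and 2

**The process.** We interpret (1) as
$$\dot x_t=v_t,\qquad v_t=\xi_t-\int_0^te^{-\int_s^t\gamma}\,\nabla U(x_s)\,ds,$$
where $\xi$ is a centered Gaussian process, independent of $x_0$, with covariance $e^{-|\int_s^t\gamma|}\mathbf I$. Picard iteration gives a unique solution. For singular $\gamma$, it is the limit of the processes with friction $\min(\gamma,k)$. Let $\mathbb P$ and $\mathbb Q$ denote the laws for $x_0\sim\pi$ and $x_0\sim\mu$. Then $d\mathbb P/d\mathbb Q=h(x_0)$ with $h=d\pi/d\mu$.

**Reduction to regular data.** Call $h$ *regular* if it is smooth, positive and constant outside a compact set. By truncation and mollification, there are regular probability densities $h^k\to h$ in $L^1((1+\|x\|^2)\mu)$ such that $h^k\log h^k$ is uniformly integrable.

For any observation $Z$, Jensen's inequality transfers uniform integrability to $\mathbb E_{\mathbb Q}[h^k\mid Z]$. So all the KL divergences converge. The laws $\pi_t$ converge in $W_2$, because $\mathbb E[\|x_t\|^2+\|v_t\|^2\mid x_0]$ grows at most quadratically in $x_0$. Also $\mathbb D(t)$ converges, by dominated convergence and the bound
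$$\frac{\|\mathbb E_{\mathbb Q}[h^kv_t\mid x_t]\|^2}{\mathbb E_{\mathbb Q}[h^k\mid x_t]}\le\mathbb E_{\mathbb Q}\big[h^k\|v_t\|^2\mid x_t\big],$$
whose right side converges in $L^1$. These quantities are locally bounded in $t$, uniformly in $k$. It therefore suffices to treat regular $h$.

Let $h_t=d\Pi_t/d\mu_{BG}=\mathbb E_{\mathbb Q}[h(x_0)\mid x_t,v_t]$. Under $\mathbb Q$, the process reversed from time $t$, with velocities flipped, solves (1) with friction $\gamma(t-\cdot)$. The noise is additive and the friction is nonnegative. Hence the derivatives of this process in its starting point are bounded independently of $\gamma$. So $h_t$ is bounded above and below and has bounded derivatives of every order, locally uniformly in $t$.

**Proof of Lemma 1.** Let $\Sigma(x)$ be the covariance of $v_t$ given $x_t=x$. Gaussians minimize the divergence from $\mathcal N(0,\mathbf I)$ for a given mean and covariance, so
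$$\mathbb D(t)+\int(\operatorname{tr}\Sigma-d-\log\det\Sigma)\,d\pi_t\le2R_t. \tag{4}$$
This gives the first claim. The second follows from $\dot E_t=-\gamma\int\|\nabla_vh_t\|^2/h_t\,d\mu_{BG}$ and the Gaussian log-Sobolev inequality. The third holds because $V$ generates the path $\pi_t$. Finally, $K_t\le E_t\le K_0$ by data processing, and $\liminf_{t\to0}K_t\ge K_0$ by lower semicontinuity. ∎

**Proof of Lemma 2.** By restricting $\nu$ to large balls, we may assume that it has compact support. Fix $t>0$, and let $\nabla\varphi$ be the Brenier map from $\pi_t$ to $\nu$. Let $X_s$ be the flow of $V$ with $X_t=\mathrm{id}$. The first two velocity moments of the Fokker–Planck equation give
$$\ddot X_t=-\nabla U-\gamma V-\pi_t^{-1}\operatorname{div}(\pi_t\Sigma),$$
which grows at most linearly in $x$.

The function $\Psi(s)=\frac12\int\|X_s-\nabla\varphi\|^2d\pi_t$ dominates $\Phi$, with equality at $s=t$. Integrate by parts and drop the nonnegative singular part of the Hessian of $\varphi$. At $s=t$ this gives
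$$\Psi''+\gamma\Psi'\le\mathbb D(t)+\int\big[(\nabla\varphi-x)\cdot\nabla U+\operatorname{tr}\Sigma-\operatorname{tr}(\Sigma\nabla^2\varphi)\big]d\pi_t .$$
We use two pointwise bounds:
$$(\nabla\varphi-x)\cdot\nabla U\le U(\nabla\varphi)-U+\tfrac M2\|\nabla\varphi-x\|^2,$$
$$\operatorname{tr}(\Sigma\nabla^2\varphi)\ge d+\log\det\Sigma+\log\det\nabla^2\varphi .$$
The Monge–Ampère identity $\pi_t=\nu(\nabla\varphi)\det\nabla^2\varphi$ holds almost everywhere [17, Theorem 4.8]. It gives
$$\int\big[U(\nabla\varphi)-U-\log\det\nabla^2\varphi\big]d\pi_t=K(\nu)-K_t .$$
Together with (4), we get $\Psi''+\gamma\Psi'\le2R_t+K(\nu)-K_t+M\Phi$.

Thus $\Phi$ has an upper barrier satisfying the claimed inequality at every time, and the right side is continuous. In the time variable $\int e^{-\int\gamma}dt$, the operator is a positive multiple of a second derivative. The barrier criterion for concavity then gives the inequality in distributions. ∎

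## B Proof of Proposition 1

Add an independent $g\sim\mathcal N(0,\mathbf I)$ to $\mathbb P$ and $\mathbb Q$. For an observation $Z$, the chain rule gives
$$\Delta(Z):=K_0-\mathrm{KL}(\mathbb P_Z\|\mathbb Q_Z)=\mathbb E_{\mathbb P}\,k(Z),\qquad k(Z):=\mathrm{KL}\big(\mathbb P(\cdot|Z)\,\|\,\mathbb Q(\cdot|Z)\big).$$
Set $\ell(t,\sigma)=\Delta(x_t+\sigma g)$. It is nondecreasing in $\sigma$, and $\ell(0,\sigma)\to0$ as $\sigma\to0$ by lower semicontinuity. We prove (6) and (7) below for regular data. They extend to all data by Appendix A.

Write $\delta[f]=\mathbb E_{\mathbb P}[f|Z]-\mathbb E_{\mathbb Q}[f|Z]$. Suppose $Z_s=Y_s+\sigma g$, where $Y_s$ is a function of the trajectory, and let $p,q$ be its densities under $\mathbb P,\mathbb Q$. Tweedie's formula and the two continuity equations give
$$\nabla\log\frac pq=\frac{\delta[Y_s]}{\sigma^2},\qquad \frac d{ds}\Delta(Z_s)=-\mathbb E_{\mathbb P}\Big[\nabla\log\frac pq\cdot\delta[\dot Y_s]\Big]. \tag{5}$$

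**Comparison with free flight.** Fix $t$ and take $Y_s=x_s+(t-s)v_s$ for $s\in[0,t]$. Then $\dot Y_s=-(t-s)\nabla U(x_s)$. Under $\mathbb Q$ and given $Z_s=z$, the pair $(Y_s,v_s)$ has energy
$$U(y-(t-s)v)+\tfrac12\|v\|^2+\tfrac1{2\sigma^2}\|y-z\|^2 .$$
This is $1$-strongly convex in $(y/\sigma,v)$. By Talagrand's inequality, $\|\delta[f]\|\le\mathrm{Lip}(f)\sqrt{2k(Z_s)}$ for vector-valued functions $f$ of these variables. Hence (5) gives
$$\Big|\frac d{ds}\Delta(Z_s)\Big|\le2L(t-s)\sqrt{1+t^2/\sigma^2}\;\Delta(Z_s).$$
Since $Z_0=x_0+tv_0+\sigma g$, Grönwall's inequality yields
$$e^{-\beta}\,\ell\big(0,\sqrt{t^2+\sigma^2}\big)\le\ell(t,\sigma)\le e^{\beta}\,\ell\big(0,\sqrt{t^2+\sigma^2}\big),\qquad\beta=Lt^2\sqrt{1+t^2/\sigma^2}. \tag{6}$$

**Trading noise for time.** Now take $Y_t=x_t$, and let $I=\mathbb E_{\mathbb P}\|\nabla\log(p/q)\|^2$. We have $\mathbb E_{\mathbb Q}[v_t|Z]=0$ and $\mathbb E_{\mathbb P}[v_t|Z]=\mathbb E_{\mathbb P}[V(x_t,t)|Z]$. So (5) gives $\partial_t\ell\le\sqrt{\mathbb D I}$. De Bruijn's identity gives $\partial_\sigma\ell=\sigma I$.

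Along the line $\sigma=r-t/4$, $0\le t\le2r$, it follows that
$$\frac d{dt}\ell\le\sqrt{\mathbb DI}-\frac{\sigma I}4\le\frac{\mathbb D}\sigma\le\frac{2\mathbb D}r .$$
Integrate, and apply (6) at $(t,\sigma)=(2r,r/2)$:
$$\ell(0,2r)\le e^{17Lr^2}\Big(\ell(0,r)+\frac2r\int_0^{2r}\mathbb D\Big). \tag{7}$$

**Summing the scales.** Iterate (7) with $r_j=2^{-j-1}t$ for $j\ge0$. We have $\sum_jr_j^2=t^2/3$ and $\sum_{j:\,2r_j\ge s}2/r_j\le8/s$. Therefore $\ell(0,t)\le8e^{6Lt^2}\mathbb H_0(t)$. By data processing and (6),
$$K_0-K_t\le\ell(t,t)\le e^{\sqrt2Lt^2}\ell(0,\sqrt2t)\le8e^{14Lt^2}\mathbb H_0(\sqrt2t).\qquad∎$$

## C Proof of Theorem 1

Let $T=m^{-1/2}$, $\mathbb H=\mathbb H_0(T)$ and $R^*(t)=\sup_{s\le t}R_s$. Here $R_s=K_0-K_s$. By Lemma 1 and Cauchy–Schwarz,
$$W_2(\pi,\pi_t)\le t\sqrt{\mathbb H/2}\qquad(t\le T).$$
By (3) and $\mathbb D\le2R$, we have $\Phi'(0+)=0$. Integrating Lemma 2 twice gives
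$$\tfrac{t^2}2\big(K_0-K(\nu)-3R^*(t)\big)\le\Phi(0)-\Phi(t)\le W_2(\pi,\nu)\,W_2(\pi,\pi_t).$$
Thus, for $t\le T$,
$$K_0-K(\nu)\le3R^*(t)+\frac{\sqrt{2\mathbb H}}t\,W_2(\pi,\nu). \tag{8}$$
Taking $\nu=\pi_s$ with $s\le\lambda t\le T$, where $\lambda\ge1$, we obtain
$$R^*(\lambda t)\le3R^*(t)+\lambda\mathbb H .$$

Start at $t_0=(2L)^{-1/2}$, where Proposition 1 gives $R^*(t_0)\le8e^7\mathbb H$. Take $k=\lceil\sqrt{\log(2\kappa)/2}\,\rceil$ steps with $\lambda^k=T/t_0=\sqrt{2\kappa}$. Since $(1+\log3)/\sqrt2<1.5$,
$$R^*(T)\le3^k(8e^7+\lambda)\,\mathbb H\le Ce^{1.5\sqrt{\log\kappa}}\,\mathbb H .$$

Finally, apply (8) with $\nu=\mu$ and $t=T$. Talagrand's inequality gives $W_2(\pi,\mu)\le T\sqrt{2K_0}$. Hence $K_0\le3R^*(T)+2\sqrt{\mathbb HK_0}$, and so $K_0\le6R^*(T)+4\mathbb H$. ∎

## D Proof of Theorem 3

### D.1 Finite trajectories

The left inequality in part 2 is immediate from Lemma 1.

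For the right inequality, put $r(t)=\min(t,M^{-1/2})$, so that $\gamma=a/r$. Use the clock $u=\int_1^tds/r(s)\in\mathbb R$, and regard all quantities as functions of $u$. Let $u_T$ correspond to $T$, and let $G=K_0-E$. The function $G$ is nondecreasing and tends to $0$ at $-\infty$. We have
$$\int_{-\infty}^uR\le\frac{G(u)}{2a},\qquad\int_{-\infty}^{u_T}\mathbb D=\frac{\mathbb H_a(T)}a. \tag{9}$$
Since $d\log r/du=dr/dt\in[0,1]$, Lemma 1 also gives
$$\frac{W_2(\pi_u,\pi_{u+\delta})}{r(u)}\le Y_\delta(u):=\int_0^\delta e^\eta\sqrt{\mathbb D(u+\eta)}\,d\eta. \tag{10}$$

Let $b=a^{-1/2}$ and $\delta_*=\frac3{2a}+2b\le3b$. Let $\psi$ be the symmetric triangular probability density on $[\frac3{2a},\delta_*]$. Then $\int|\psi'|=2/b$ and $\int(\delta-\frac3{2a})\psi(\delta)\,d\delta=b$.

Fix $w\le u_T$ and take $\nu=\pi_w$, so that $K(\nu)\le E_w$. Test Lemma 2 against the compactly supported Lipschitz function $\chi(t)=\psi(w-u(t))/r(t)$. The left side becomes $\int(\gamma\chi-\chi')\Phi'\,dt$, and
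$$|\gamma\chi-\chi'|\le r^{-2}\big((a+1)\psi+|\psi'|\big).$$
Using (3), (10) and $Mr^2\le1$, we obtain
$$\begin{aligned}&\int\psi(\delta)\big[G(w)-G(w-\delta)-3R(w-\delta)\big]d\delta\\&\qquad\le\int\Big[\big((a+1)\psi+|\psi'|\big)(\delta)\,\big(\sqrt{\mathbb D}\,Y_\delta\big)(w-\delta)+\tfrac12\psi(\delta)\,Y_\delta^2(w-\delta)\Big]d\delta .\end{aligned}$$

Integrate over $w\le u_T$. On the left,
$$\int_{-\infty}^{u_T}[G(w)-G(w-\delta)]\,dw=\int_{u_T-\delta}^{u_T}G\ge\delta\,G(u_T-\delta).$$
By (9), the left side is therefore at least
$$\int\psi(\delta)\big(\delta-\tfrac3{2a}\big)G(u_T-\delta)\,d\delta\ge b\,G(u_T-\delta_*).$$
On the right, Minkowski's inequality bounds the $L^2(-\infty,u_T-\delta)$ norm of $Y_\delta$ by $\delta e^{\delta_*}\sqrt{\mathbb H_a(T)/a}$. So the right side is at most
$$\frac{\mathbb H_a(T)}a\Big[(a+1)\big(b+\tfrac3{2a}\big)e^{\delta_*}+\tfrac2b\delta_*e^{\delta_*}+\tfrac12\delta_*^2e^{2\delta_*}\Big]\le b(1+Cb)\,\mathbb H_a(T).$$
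Since $r(t)\le t$, the time $e^{-\delta_*}T$ has clock value at most $u_T-\delta_*$. Also $e^{\delta_*}\le1+Cb$. This proves part 2.

### D.2 Long trajectories

For part 1 it remains to show that $E_t\to0$.

Suppose $M>0$. The friction is eventually constant. By Girsanov's theorem, the transition probabilities are then equivalent to Lebesgue measure. Doob's ergodic theorem gives $\Pi_t\to\mu_{BG}$ in total variation. The family $h_t\log h_t$ is uniformly integrable by Jensen's inequality, so $E_t\to0$.

Suppose $M=0$. We use a Nesterov-type Lyapunov function, as in [13, 14]. With $\nu=\mu$, Lemmas 1 and 2 give, in distributions,
$$\big(t\Phi'+(a-1)\Phi+\tfrac12t^2E\big)'\le(3-a)\,tR\le0 .$$
By (3), $\mathbb D\le2E$ and $a\ge5$, we have $t\Phi'\ge-(a-1)\Phi-t^2E/4$. Hence
$$E_t\le2a\,W_2^2(\pi,\mu)/t^2 .$$
This proves part 1. Under strong convexity, Talagrand's inequality gives $E_t\le K_0/2$ at $t=\sqrt{8a/m}$. Part 2 then implies part 3. ∎

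## E Linear Response

For $h\in L^2(\mu)$, define $S_th(x)=\mathbb E_{\mathbb Q}[h(x_0)v_t\mid x_t=x]$. Norms of functions are $L^2$ norms under the model. We have $S_t1=0$, and $\|S_t\|\le1$ by Bessel's inequality.

If $h$ is bounded with mean zero and $\pi=(1+\iota h)\mu$, then as $\iota\to0$, uniformly in $t$,
$$\mathbb D(t)=(1+O(\iota))\,\iota^2\|S_th\|^2,\qquad K_0=(1+O(\iota))\,\tfrac12\iota^2\|h\|^2. \tag{11}$$

**Lemma 3.** *Let $\gamma=0$ and $0\preceq\nabla^2U\preceq L\mathbf I$. Then $\|S_th\|\le2t\|\nabla h\|$ for $t\le L^{-1/2}$. For $T\ge L^{-1/2}$,*
$$\int_0^T\|S_th\|^2\,\frac{dt}t\le\big(C+\log(\sqrt LT)\big)\|h\|^2 .$$

*Proof.* Let $t\le L^{-1/2}$. Then $\|\partial x_s/\partial v_0\|_{\rm op}\le2t$ for $|s|\le t$. Gaussian integration by parts gives $S_th=\mathbb E_v\nabla_v[h(x_{-t})]$, which proves the first claim.

Let $\mathcal L=v\cdot\nabla_x-\nabla U\cdot\nabla_v$ and $\mathcal N=-\Delta+\nabla U\cdot\nabla$. Suppose $h=\mathcal N\varphi$ with $\varphi\in C_c^\infty$, and put $\xi=\nabla\varphi$. Then $\|\xi\|=\|\mathcal N^{-1/2}h\|$, and Bochner's formula gives $\|\nabla\xi\|\le\|h\|$.

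For a test field $\eta$, let $G_s=e^{s\mathcal L}(\eta\cdot v)$. Then $\|G_s\|=\|\eta\|$ and $\langle S_th,\eta\rangle=\langle\xi,\nabla_xG_t\rangle$. The field $A_s=(s\nabla_x-\nabla_v)G_s$ satisfies
$$\partial_sA_s=\mathcal LA_s-s\,\nabla^2U\,\nabla_vG_s,\qquad A_0=-\eta .$$
By Duhamel's formula,
$$t\langle S_th,\eta\rangle=\langle\xi\cdot v,G_t\rangle-\langle\xi,e^{t\mathcal L}\eta\rangle-\int_0^ts\,\big\langle\nabla^2U\,\xi(x_{s-t}),\nabla_vG_s\big\rangle\,ds .$$
The Gaussian divergence obeys $\|\nabla_v^*u\|^2\le\|u\|^2+\|\nabla_vu\|^2$. Since $\nabla^2U$ does not depend on $v$, the last pairing is at most $L(\|\xi\|+2t\|h\|)\|\eta\|$ in absolute value. Hence
$$\|S_th\|\le3t^{-1}\|\mathcal N^{-1/2}h\|+Lt^2\|h\| .$$
This extends to the range of $\mathcal N$, because $C_c^\infty$ is a core.

Split a general $h$ spectrally. Use the first claim on $\{\mathcal N\le t^{-2}\}$ and the last bound on $\{\mathcal N>t^{-2}\}$. By the spectral theorem, the integral over $(0,L^{-1/2})$ is at most $C\|h\|^2$. For larger $t$, use $\|S_t\|\le1$. ∎

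## F Proof of Theorem 2

Let $n$ be large. We construct an energy with $L\ge1$ and $L/m\le e^{Cn^2}$, together with a $1$-Lipschitz function $h$, such that
$$\operatorname{Var}_\mu h\ge c\,(1.08)^n,\qquad\|S_th\|^2\le Cn\quad\text{for }t\le e^{n^2}/\sqrt m. \tag{12}$$

This suffices. Given $\kappa$, take the largest $n$ with $e^{Cn^2}\le\kappa$, and enlarge $L$ to $\kappa m$. Truncate and center $h$. Since $\|S_t\|\le1$, a high enough truncation preserves (12). Lemma 3 improves the second bound to $Cn\min(1,Lt^2)$. Then (11) with small $\iota$ proves the theorem, because $n\asymp\sqrt{\log\kappa}$.

We first solve a linear model and then realize it by a convex energy.

### F.1 One cylinder

Define the quadratic forms
$$W(r,q)=10(r-q)^2-0.12\,r^2+0.005\,q^2,$$
$$\mathcal E(s,q)=\tfrac12s^2+\min_b\big[\tfrac12b^2+W(s+b,q)\big].$$
The form $\mathcal E$ is positive definite, since $(s+b)^2\le2(s^2+b^2)$. One may think of $s$ as the entropy of a gas, $q$ as the position of its piston, and $\partial_s\mathcal E$ as its temperature, all relative to equilibrium.

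Define heat capacities by $\mathcal E(s,0)=s^2/(2c_V)$ and $\min_q\mathcal E(s,q)=s^2/(2c_P)$. The identity $\min_b[b^2+A(s+b)^2]=\frac A{1+A}s^2$ gives $1/c_V>1.95$ and $1/c_P<0.702$. Therefore
$$\beta:=\frac{c_P}{c_P+c_V}\quad\text{satisfies}\quad1.08<2\beta^2<2 .$$
Let $\mathsf e_1=(c_P,q_*)$ be the point where $\nabla\mathcal E=(1,0)$. Let $\mathsf e_0=(c_P-c_V,q_*)\ne0$. At $\mathsf e_0$ the piston has the same position, but $\partial_s\mathcal E=0$.

### F.2 A linear chain of cylinders

We use matrices indexed by $\{0,1\}^n$. Let $X_l$ flip bit $l$. Let $B_j$ be the diagonal projection onto the vertices whose bits after the $j$-th vanish. Put $P_0=B_0$, $P_j=B_j-B_{j-1}$ and $d_j=\operatorname{tr}P_j$. Thus $d_0=1$ and $d_j=2^{j-1}$ for $j\ge1$. Set
$$\Lambda=6^{4n},\qquad\omega_j=\Lambda^{-2j}\quad(0\le j\le n),\qquad J=\sum_{l=1}^n\Lambda^{1-2l}X_l .$$

Let $\zeta=\zeta_1\cdots\zeta_n$, where the factors are independent with density $e^{-2|x|}$. Then $\mathbb E\zeta^2\le1$ and $\mathbb E|\zeta|^{-1/2}\le3^n$. By Markov's inequality,
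$$\Pr\big(|\zeta|\le\Lambda^{-1/2}\big)\le2^{-n}. \tag{13}$$

A *state* is a triple $u=(G,\xi,\eta)$, where $G=G(\zeta)$ is a Hermitian matrix and $\xi,\eta\in\mathbb R^{n+1}$. Its squared norm is $\mathbb E\operatorname{tr}G^2+\|\xi\|^2+\|\eta\|^2$. With $s_j=\mathbb E\operatorname{tr}(P_jG)/\sqrt{d_j}$, define
$$\mathcal F(u)=\tfrac12\mathbb E\operatorname{tr}G^2+\sum_j\big[\mathcal E(s_j,\xi_j)-\tfrac12s_j^2\big]+\tfrac12\|\eta\|^2 .$$
The matrices $P_j/\sqrt{d_j}$ are orthonormal, so $\mathcal F(u)\asymp\|u\|^2$ with universal constants. The gradient of $\mathcal F$ is $(\Theta,\alpha,\eta)$, where
$$\Theta=G+\sum_j\big(\partial_s\mathcal E(s_j,\xi_j)-s_j\big)\frac{P_j}{\sqrt{d_j}},\qquad\alpha_j=\partial_q\mathcal E(s_j,\xi_j).$$
Consider the evolution $u'=\mathcal Au$ given by
$$G'=-i\zeta[J,\Theta],\qquad\xi_j'=\omega_j\eta_j,\qquad\eta_j'=-\omega_j\alpha_j. \tag{14}$$
The operator $\mathcal A$ is skew-adjoint for the inner product defined by $\mathcal F$. Hence $\|e^{\tau\mathcal A}\|\le C$ for all $\tau$.

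For $-1\le j\le n$, let $u^{(j)}$ be the state with $\eta=0$, $G=\sum_ls_lP_l/\sqrt{d_l}$ and
$$(s_l,\xi_l)=\sqrt{d_l}\,\beta^j\mathsf e_1\quad(l\le j),\qquad(s_l,\xi_l)=\sqrt{d_l}\,\beta^l\mathsf e_0\quad(l>j).$$
All these states have squared norm at most $C2^n$. We start (14) at $u^{(-1)}$. There $\Theta=0$ and $\|\alpha\|^2\asymp(2\beta^2)^n$.

**Lemma 4.** *Along this solution, $\|\eta\|^2\le Cn$ and $\mathbb E\operatorname{tr}\Theta^2\le C2^n$. The entrywise imaginary part $\operatorname{Im}\Theta$ is odd in $\zeta$.*

*Proof.* The second bound follows from $\|e^{\tau\mathcal A}\|\le C$. The map $G(\zeta)\mapsto\overline{G(-\zeta)}$ commutes with (14) and fixes the initial state. This gives the parity claim.

To bound $\eta_j$, we split the initial state into a part that is slower than $\omega_j$, a part that is faster, and a bounded remainder.

*Slow part.* At $u^{(j)}$ we have $\Theta=\beta^jB_j$, which commutes with $X_1,\dots,X_j$. Also $\alpha_l=0$ for $l\le j$. Hence $\|\mathcal Au^{(j)}\|\le C2^{n/2}\omega_j/\Lambda$. Since $\eta_j=\xi_j'/\omega_j$, the $\eta_j$-component of $e^{\tau\mathcal A}u^{(j)}$ is bounded by $C$.

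*Fast part.* Write $u^{(0)}-u^{(j)}=(\Delta,\xi^\Delta,0)$. Then $\xi^\Delta_l=0$ for $l\ge j$, and $\Delta=B_j\Delta$ is diagonal. Moreover $\operatorname{tr}\Delta=0$. Indeed, for $l\ge1$, passing from $u^{(l-1)}$ to $u^{(l)}$ changes $\operatorname{tr}G$ by
$$(2\beta)^{l-1}\big(\beta(c_P+c_V)-c_P\big)=0 .$$
So $\Delta$ is a combination of diagonal Walsh characters whose index sets meet $\{1,\dots,j\}$.

In a joint eigenbasis of the $X_l$, the character with index set $S$ flips the eigenvalues of $X_l$ for $l\in S$. It therefore connects eigenvalues of $J$ that differ by at least $\Lambda\omega_j$. Thus $\Delta=-i[J,\Xi]$ for a Hermitian $\Xi$ with $\|\Xi\|_F\le\|\Delta\|_F/(\Lambda\omega_j)$.

Let $\tilde u$ be the state whose gradient is
$$\big(\zeta^{-1}\mathbf 1_{|\zeta|>\Lambda^{-1/2}}\,\Xi,\ \ 0,\ \ (\xi_l^\Delta/\omega_l)_l\big).$$
Then $\|\tilde u\|\le C2^{n/2}/(\sqrt\Lambda\,\omega_j)$. Since $\eta_j'=-\omega_j\alpha_j$, the $\eta_j$-component of $e^{\tau\mathcal A}\mathcal A\tilde u$ is bounded by $C\omega_j\|\tilde u\|\le C$.

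*Remainder.* By (13), $\|u^{(0)}-u^{(j)}-\mathcal A\tilde u\|\le C$. Also $\|u^{(-1)}-u^{(0)}\|=c_V$. So $u^{(-1)}-u^{(j)}-\mathcal A\tilde u$ has bounded norm, and $|\eta_j(\tau)|\le C$ for all $\tau$. ∎

### F.3 One molecule

A molecule has a location $y\in\mathbb R^{\{0,1\}^n}$ with velocity $p$. For $1\le l\le n$, it also has scalar locations $2^{-l}z_l$ and $2^{-l}z_l'$ with velocities $w_l$ and $w_l'$. Set
$$U_0=\tfrac12\big(\|y\|^2+\|z\|^2+\|z'\|^2\big),\qquad g=y^TJy\,\prod_lz_lz_l',\qquad U_\epsilon=U_0+\epsilon\chi g .$$
Here $\chi$ is a fixed smooth bump, rescaled to equal $1$ on $\|(y,z,z')\|\le2^{n+2}$. Let $\nu_\epsilon$ and $\mathcal L_\epsilon$ be the Boltzmann–Gibbs distribution and the Liouville operator of $U_\epsilon$. With the Poisson bracket, $\mathcal L_\epsilon f=\mathcal L_0f+\epsilon\{f,\chi g\}$.

We take $\epsilon=e^{-C_1n^2}$, with $C_1$ chosen at the end. Call a quantity *moderate* if it is at most $e^{Cn^2}$ for large $n$, with $C$ independent of $C_1$. The $C^2$ norm of $\chi g$ is moderate. So for large $C_1$,
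$$0.99\,\mathbf I\preceq\nabla^2U_\epsilon\preceq(4^n+1)\,\mathbf I,$$
and $\sup|d\nu_\epsilon/d\nu_0-1|$ is $\epsilon$ times a moderate quantity. Also $\nu_0(\chi\ne1)\le e^{-4^n}$.

The flow of $U_0$ is $2\pi$-periodic. A bar denotes the average over one period. The variables $\zeta_l=\frac12(z_lz_l'+w_lw_l')$ are conserved by this flow, and under $\nu_0$ they have the law used in F.2. With $\mathbf a=(y+ip)/\sqrt2$, put
$$Q_G=\mathbf a^*G(\zeta)\,\mathbf a-\operatorname{tr}G(\zeta).$$
This function is conserved, and $\mathbb E_{\nu_0}[Q_GQ_{\tilde G}]=\mathbb E\operatorname{tr}G\tilde G$. We need three further facts.

**Averaged coupling.** The factors of $g$ oscillate with frequencies $2,4,\dots,2^{n+1}$. No nonempty signed sum of distinct such frequencies vanishes. Hence $\bar g=\zeta\,\mathbf a^*J\mathbf a$, and
$$\overline{\{Q_\Theta,g\}}=\{Q_\Theta,\bar g\}=Q_{i\zeta[J,\Theta]}. \tag{15}$$

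**Size observables.** Let $\phi_j=(\|P_jy\|^2-d_j)/\sqrt{d_j}$. Then
$$\phi_j=\frac{Q_{P_j}}{\sqrt{d_j}}+\tilde\phi_j,\qquad\tilde\phi_j=\frac{\|P_jy\|^2-\|P_jp\|^2}{2\sqrt{d_j}} .$$
The $\tilde\phi_j$ are orthonormal under $\nu_0$ and have period average zero. In particular, they are orthogonal to every $Q_G$.

**The heat current is hidden.** Let $\mathbf j=\mathbb E[(p,w,w')\,Q_\Theta\mid y,z,z']$. The only part of $Q_\Theta$ that is odd in the velocities is $p^T(\operatorname{Im}\Theta)\,y$. Hence
$$\mathbf j=\big(\mathbb E[\operatorname{Im}\Theta\mid z,z']\,y,\ 0,\ 0\big).$$
For a centered function of $\zeta_l$, the conditional expectations given $(z_l,z_l')$ and given $(w_l,w_l')$ are orthogonal and have equal norms. Each therefore carries at most half of the squared norm. An odd function of $\zeta$ is centered in every $\zeta_l$, so this bound tensorizes. Lemma 4 gives
$$\mathbb E_{\nu_0}\|\mathbf j\|^2\le2^{-n}\,\mathbb E\operatorname{tr}\Theta^2\le C. \tag{16}$$

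### F.4 The convex energy

Take $N$ molecules and $n+1$ pistons. The pistons have locations $x_j$ and velocities $v_j$, and we set $q_j=\epsilon\omega_jx_j$. For a function $f$ of one molecule, let
$$\hat f=N^{-1/2}\sum_{i=1}^N\big(f(\text{molecule }i)-\mathbb E_{\nu_\epsilon}f\big).$$
We couple $\hat\phi_j$ to $q_j$ through $W$, with two smooth truncations that make the Hessian bounds global.

- Let $\varpi$ be the identity near $0$, with $0\le\varpi'\le1$ and $\varpi'$ supported in $[-10^{-3},10^{-3}]$. Put $r_j=\sqrt N\,\varpi(\hat\phi_j/\sqrt N)$.
- Let $\psi(r)=r^2$ near $0$, with $0\le\psi''\le2$ and $\psi''$ compactly supported. Put $\psi_N(r)=\sqrt N\,\psi(r/N^{1/4})$.

The energy is
$$U=\sum_{i=1}^NU_\epsilon(\text{molecule }i)+\sum_{j=0}^n\big[10\,\psi_N(r_j-q_j)-0.12\,\psi_N(r_j)+0.005\,q_j^2\big].$$
It satisfies the standing assumptions. From now on, $N\to\infty$ with $n$ fixed.

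**Hessian bounds.** The gradients $\nabla r_j$ are mutually orthogonal and satisfy $\|\nabla r_j\|^2\le4.01$. Also $\|\nabla^2r_j\|_{\rm op}=O(N^{-1/2})$ and $|\psi_N'|=O(N^{1/4})$. Since $0.99-0.24\cdot4.01>0.02$, for large $N$ we get
$$m\mathbf I\preceq\nabla^2U\preceq L\mathbf I,\qquad m=0.01\,\epsilon^2\omega_n^2,\qquad L=2\cdot4^n .$$

**Gaussian limit.** Compare $\mu_{BG}$ with the product law under which the molecules have law $\nu_\epsilon$, $q\sim\mathcal N(0,100\,\mathbf I)$ and $v\sim\mathcal N(0,\mathbf I)$. The unnormalized density is at most $e^{0.12\|r\|^2}$. The vector $r$ is $\sqrt{4.01}$-Lipschitz and has a bounded second moment. Because $1.01\cdot0.12<0.99/8.02$, concentration for strongly log-concave measures bounds this density in $L^{1.01}$, uniformly in $N$.

Hölder's inequality and the central limit theorem now apply to functions of polynomial growth. Under $\mu_{BG}$:

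- empirical means converge to their $\nu_\epsilon$-expectations in every $L^p$ with $p<\infty$;
- the variables $\hat f$, $q$ and $v$ have bounded moments, and the two truncations are negligible in these $L^p$ norms;
- these variables converge jointly, with all moments, to a centered Gaussian.

Write $\langle\cdot,\cdot\rangle_\epsilon$ for the covariance under $\nu_\epsilon$. The limiting Gaussian has precision form
$$\langle\varrho,\varrho\rangle_\epsilon+2\sum_jW\big(\langle\phi_j,\varrho\rangle_\epsilon,q_j\big)+\|v\|^2,$$
where $\hat f$ corresponds to $\langle f,\varrho\rangle_\epsilon$. The Gram matrix of the $\phi_j$ is close to $2\mathbf I$, so this form is uniformly equivalent to the standard one. For the observable $[f,\alpha,\eta]:=\hat f+\alpha\cdot q+\eta\cdot v$ we conclude that
$$\lim_{N\to\infty}\big\|[f,\alpha,\eta]\big\|^2\asymp\langle f,f\rangle_\epsilon+\|\alpha\|^2+\|\eta\|^2, \tag{17}$$
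with universal constants.

**Limiting dynamics.** As in the fluctuation theory of Braun and Hepp [18], these observables evolve linearly in the limit. Define
$$\mathcal G_\epsilon(\varrho,\xi,\eta)=\Big(\varrho+\sum_j\phi_j\,\partial_rW,\ \ (\partial_qW)_j,\ \ \eta\Big),$$
where the $j$-th derivatives of $W$ are evaluated at $(\langle\phi_j,\varrho\rangle_\epsilon,\xi_j)$.

Let $\mathcal L$ be the Liouville operator of $U$. Integration by parts gives
$$\mathbb E_{\nu_\epsilon}[\nabla_y\phi_j\cdot\nabla_pf]=\langle\mathcal L_\epsilon\phi_j,f\rangle_\epsilon=-\langle\phi_j,\mathcal L_\epsilon f\rangle_\epsilon .$$
So, by the law of large numbers and up to $o(1)$ in $L^2(\mu_{BG})$,
$$\mathcal L\hat f=\widehat{\mathcal L_\epsilon f}+\sum_j\langle\phi_j,\mathcal L_\epsilon f\rangle_\epsilon\,\partial_rW(\hat\phi_j,q_j),$$
$$\mathcal Lq_j=\epsilon\omega_jv_j,\qquad\mathcal Lv_j=-\epsilon\omega_j\,\partial_qW(\hat\phi_j,q_j).$$
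By symmetry of the Hessian of $W$, these identities combine to
$$-\mathcal L[f,\alpha,\eta]=\big[\mathcal G_\epsilon(-\mathcal L_\epsilon f,\ \epsilon\omega\eta,\ -\epsilon\omega\alpha)\big]+o(1), \tag{18}$$
where products with $\omega$ are coordinatewise. The error is uniform over bounded $\alpha,\eta$ and over families of $f$ with a common polynomial bound on $f$ and $\nabla f$.

### F.5 The flow follows the linear chain

Let $(G,\xi,\eta)$ be the solution in Lemma 4, evaluated at $\tau=\epsilon t$. The time range in (12) corresponds to $\tau\le\tau_*:=10e^{n^2}/\omega_n$, which is moderate.

Let $b_j$ be the minimizer in the definition of $\mathcal E(s_j,\xi_j)$, and put $\varrho=Q_G+\sum_jb_j\tilde\phi_j$. Then $\langle\phi_j,\varrho\rangle_0=s_j+b_j$, and at the minimizer $\partial_rW=-b_j=\partial_s\mathcal E-s_j$. Hence
$$\mathcal G_0(\varrho,\xi,\eta)=(Q_\Theta,\alpha,\eta). \tag{19}$$

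By (14) and (15), the function $\Upsilon=\varrho'+\{Q_\Theta,g\}$ has period average zero. Therefore
$$f_1=-\frac1{2\pi}\int_0^{2\pi}s\,e^{s\mathcal L_0}\Upsilon\,ds$$
solves $\mathcal L_0f_1=-\Upsilon$. It follows that
$$-\mathcal L_\epsilon(Q_\Theta+\epsilon f_1)=\epsilon\varrho'+\epsilon\{Q_\Theta,(1-\chi)g\}-\epsilon^2\{f_1,\chi g\}. \tag{20}$$

We next bound these terms. The matrix $\Theta-G$ does not depend on $\zeta$ and has norm at most $C2^{n/2}$. Apply Duhamel's formula to
$$G'=-i\zeta[J,G]-i\zeta[J,\Theta-G].$$
It shows that each fixed-order derivative of $G$ and $\Theta$ in $(\tau,\zeta)$ is bounded by $e^{Cn}$ times a fixed polynomial in $\tau$ and $|\zeta|$. So for $\tau\le\tau_*$, the functions $Q_\Theta$, $\varrho$, $f_1$ and their first derivatives are bounded by moderate multiples of $(1+\|X\|)^{Cn}$, where $X=(y,z,z',p,w,w')$. The dimension of $X$ is $O(2^n)$, so their $L^4(\nu_\epsilon)$ norms are moderate. The same holds for the brackets in (20).

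Put $F_t=[Q_\Theta+\epsilon f_1,\alpha,\eta]$. By (14) and (18)–(20), the terms of order $\epsilon$ in $\partial_tF_t+\mathcal LF_t$ cancel. Apart from $o(1)$, three contributions remain:

- the term $\epsilon^2f_1'$;
- the term $\epsilon(\mathcal G_0-\mathcal G_\epsilon)(\varrho',\xi',\eta')$;
- the images under $\mathcal G_\epsilon$ of the last two terms of (20).

Each has norm at most $\epsilon^2$ times a moderate quantity. For the cutoff term we use $\nu_0(\chi\ne1)\le e^{-4^n}\le\epsilon^4$, valid for large $n$. By (17), the same bound holds for $\|\partial_tF_t+\mathcal LF_t\|$ when $N$ is large.

Finally, let $h=\alpha(0)\cdot q$. Since $\Theta(0)=0$ and $\eta(0)=0$, we have $F_0=h+\epsilon\hat f_1$. The group $e^{-t\mathcal L}$ is unitary. Integrating the residual up to time $\tau_*/\epsilon$ gives an error of $\epsilon$ times a moderate quantity. Choosing $C_1$, then $n$, then $N$ large, we obtain
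$$\big\|e^{-t\mathcal L}h-[Q_\Theta,\alpha,\eta]\big\|\le1\qquad\text{for }t\le e^{n^2}/\sqrt m .$$

The field $S_th$ is the first velocity moment of $e^{-t\mathcal L}h$, and taking this moment is an $L^2$ contraction. For $[Q_\Theta,\alpha,\eta]$, the squared norm of the moment converges to $\mathbb E_{\nu_\epsilon}\|\mathbf j\|^2+\|\eta\|^2$, uniformly in $\tau\le\tau_*$. By (16) and Lemma 4, this is at most $Cn$. Hence $\|S_th\|^2\le Cn$.

The Gaussian limit is centered, so (17) gives $\operatorname{Var}_\mu h\ge c(2\beta^2)^n$. Also $\|\nabla h\|\le\epsilon\|\alpha(0)\|\le1$ pointwise, and $L/m\le e^{Cn^2}$ now that $C_1$ is fixed. This proves (12). ∎

## G Proof of Theorem 4

Let $\mathcal Sh=(S_th)_{0<t<T}\in L^2(\mu_{\theta^*}\otimes\lambda)$. Linearize Theorems 1 and 3 using (11), apply Lemma 3, and extend by density. For centered $h$ this gives
$$c_-\|h\|^2\le\|\mathcal Sh\|^2\le c_+\|h\|^2. \tag{21}$$
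In the damped case, $c_+=\frac12$ and $c_-=1/(2C_a)$, or $c_-=1/(4C_a)$ for the finite horizon. In the undamped case, $c_+=C\log(e\kappa)$ and $c_-=ce^{-1.5\sqrt{\log\kappa}}$.

**Asymptotic normality.** We follow the usual argument for moment estimators [19]. We may assume that the $\psi_l$ are orthonormal. The objective equals $\hat b(\theta)^T\hat G(\theta)^{-1}\hat b(\theta)$. Here $\hat b_l$ is the empirical mean of $\int\psi_l(x_t^\theta,t)\cdot v_t^\theta\,\lambda(dt)$, and $\hat G$ is the empirical Gram matrix. Regularity and Grönwall's inequality bound all moments of these summands and their $\theta$-derivatives, uniformly near $\theta^*$.

Let $s=\nabla_\theta\log\mu_\theta$ at $\theta^*$, and let $P_r$ be the projection onto the predictor class. The expectation of $\hat b(\theta)$ vanishes when $x_0\sim\mu_\theta$. Differentiating this identity shows that the Jacobian $\Gamma$ of $\mathbb E\hat b$ at $\theta^*$ satisfies
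$$(\Gamma e)_l=-\langle\psi_l,\mathcal S(e\cdot s)\rangle\qquad(e\in\mathbb R^p).$$
Put $A=\Gamma^T\Gamma$ and $\eta=P_r\mathcal S(e\cdot s)$, so that $e^TAe=\|\eta\|^2$. By (21), $A\succeq c_-\mathcal I/(1+\epsilon)$ for large $r$.

Thus $\theta^*$ is locally identified, and the uniform law of large numbers gives consistency. Minimality gives $\hat b(\hat\theta)=O_P(n^{-1/2})$. The first-order condition then yields
$$\hat\theta-\theta^*=-A^{-1}\Gamma^T\hat b(\theta^*)+o_P(n^{-1/2}).$$
Hence $\Sigma=A^{-1}\Omega A^{-1}$. With $X=\int\eta(x_t,t)\cdot v_t\,\lambda(dt)$, the middle matrix is given by
$$e^T\Omega e=\big(1-\tfrac1k\big)\operatorname{Var}\mathbb E[X\mid x_0]+\tfrac1k\operatorname{Var}X .$$

Now $\mathbb E[X\mid x_0]=\mathcal S^*\eta$, whose variance is at most $c_+\|\eta\|^2$. For large $k$ we get $\Omega\preceq2c_+A$, and so $\Sigma\preceq2c_+A^{-1}$. This proves part 2.

**Trajectory noise with friction.** We use an energy estimate of Kipnis–Varadhan type [20]. Let
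$$u_t=\mathbb E\Big[\int_t^T\gamma(s)\,\eta(x_s,s)\cdot v_s\,ds\ \Big|\ x_t,v_t\Big].$$
By the Markov property and Gaussian integration by parts,
$$\operatorname{Var}X=2Z,\qquad Z=\int\gamma\,\langle\eta,\nabla_vu_t\rangle\,dt .$$
Multiplying the backward equation for $u_t$ by $u_t$ and integrating gives $\int\gamma\|\nabla_vu_t\|^2dt\le Z$. Cauchy–Schwarz then gives $Z\le\|\eta\|\sqrt Z$, so $\operatorname{Var}X\le2\|\eta\|^2$.

Consequently $\Omega\preceq\frac12(1+3/k)A$ and $\Sigma\preceq\frac12(1+3/k)A^{-1}$. Together with the lower bound on $A$, this proves part 1. ∎
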